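# The Optimal Variance Allocation Comes in Tiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to split a unit variance budget among independent centered Gaussians $X_1,\dots,X_n$ so as to maximize $\mathbb E\sum_{l=1}^m\max_{i\in S_l}X_i$. For random sets of density $p$, Paes Leme, Stein, Teng and Worah showed that $\Theta(1/p)$ variables receive variance $\Omega(p)$. We ask what these variances are, and answer the question as $p\to0$:

- All asymptotically optimal allocations have the same limit shape.
- This shape is discrete. It consists of infinitely many *tiers* of equal variances, with gaps between them.
- Tier $j$ has $(\pi+o(1))/(p\sqrt j)$ variables, each of variance $p\,e^{-(2\pi+o(1))\sqrt j}$, as $j\to\infty$.

The proof turns the optimality conditions into a boundary problem for one holomorphic function on a strip.

## 1 Introduction

Paes Leme, Stein, Teng and Worah [PSTW25] introduced variance allocation to model trade-offs in the accuracy of a predictor. On random instances they found that the optimum treats statistically identical variables very differently. If each variable joins each set with probability $p$, then $\Theta(1/p)$ variables receive variance $\Omega(p)$, however many are available.

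This fixes the scale of the optimal allocation, but not its shape. One might expect a single group of variables to share the budget equally. One might instead expect the sorted variances to approach a smooth curve, since the number of variables involved tends to infinity. We show that the limit is a staircase with infinitely many steps, and we find the asymptotic height and width of the steps.

Subsection 1.1 sets up the problem. Subsections 1.2 and 1.3 state the results, and Subsections 1.4 and 1.5 discuss an application and earlier work. Section 2 outlines the argument, proves the key estimate (Lemma 2.7), and derives the asymptotics of the tiers. The appendices contain the other proofs.

### 1.1 Problem formulation

*Graph Variance Allocation.* Given $S_1,\dots,S_m\subseteq[n]$, the centered case of $\mathsf{GraphVarAlloc}$ is
$$\mathrm{OPT}=\max_{\sum_i\sigma_i^2\le1}\mathrm{OBJ}(\sigma),\qquad \mathrm{OBJ}(\sigma)=\mathbb E\sum_{l=1}^m\max_{i\in S_l}X_i ,$$
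where the $X_i\sim\mathcal N(0,\sigma_i^2)$ are independent and an empty set contributes $0$. By homogeneity, requiring $\sum_i\sigma_i^2=1$ gives the same optimum.

*Instances.* We consider sequences of instances from either of two families studied in [PSTW25].

- **Random.** Each $i$ belongs to each $S_l$ independently with probability $p$, where $p\to0$, $np\to\infty$ and $mp/\log n\to\infty$.
- **Complete.** The $S_l$ are all the sets of size $k$, where $k\to\infty$ and $p:=k/n\to0$.

For random instances, limits are in probability, and allocations may depend on the instance.

*Profiles.* Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. For a Borel measure $\nu$ on $(0,\infty)$, put
$$c(\nu)=\int s^2\,d\nu(s),\qquad H_\nu(t)=\int\bar\Phi(t/s)\,d\nu(s),\qquad V(\nu)=\int_0^\infty\big(1-e^{-H_\nu(t)}\big)\,dt .$$
Thus $V(\nu)$ is the expected maximum of $0$ and of independent centered Gaussians whose standard deviations form a Poisson process of intensity $\nu$. The *profile* of an allocation is
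$$\nu_\sigma=p\sum_{i:\sigma_i>0}\delta_{\sigma_i/\sqrt p},$$
and $c(\nu_\sigma)=\sum_i\sigma_i^2$. Convergence of measures means vague convergence on $(0,\infty)$.

### 1.2 Main results

**Theorem 1.1.** *The functional $V$ has a unique maximizer $\nu^*$ subject to $c(\nu)\le1$. Let $V^*=V(\nu^*)$. For both families of instances, $\mathrm{OPT}/(m\sqrt p)\to V^*$. Moreover, $\mathrm{OBJ}(\sigma)/\mathrm{OPT}\to1$ if and only if $\nu_\sigma\to\nu^*$.*

Our main theorem describes $\nu^*$.

**Theorem 1.2.** *We have $\nu^*=\sum_{j\ge1}\lambda_j\delta_{s_j^*}$, where all $\lambda_j>0$ and $s_1^*>s_2^*>\cdots>0$. As $j\to\infty$,*
$$\log\frac1{s_j^*}\sim\pi\sqrt j,\qquad \log\frac{s_j^*}{s_{j+1}^*}\sim\frac{\pi}{2\sqrt j},\qquad \lambda_j\sim\frac{\pi}{\sqrt j}.$$

So, for each fixed $j$, an optimal allocation gives $(\lambda_j+o(1))/p$ variables standard deviation $(s_j^*+o(1))\sqrt p$. A closed interval strictly between two tiers contains only $o(1/p)$ of the numbers $\sigma_i/\sqrt p$.

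The limit $p\to0$ is taken before $j\to\infty$. We do not obtain closed forms for $V^*$ or for individual tiers, and we do not treat fixed $p$, unequal means or correlations.

### 1.3 Properties of the optimal solution

Two further properties follow from the proof.

- *Few tiers are nearly enough.* No bounded number of distinct variances is asymptotically optimal, but $O(\log^2(1/\epsilon))$ tiers lose only an $\epsilon$ fraction. The allocation achieving this does not depend on the sets.
- *The lower tail of the maximum is uniform.* Although the variances are discrete, the Poisson maximum has an asymptotically linear distribution function near zero.

**Theorem 1.3.** *For $j\le L$, give $\lfloor\lambda_j/p\rfloor$ variables standard deviation $s_j^*\sqrt p$, and give all other variables zero. Then $\mathrm{OBJ}/\mathrm{OPT}$ converges to a limit that is at least $1-e^{-(2\pi-o(1))\sqrt L}$ as $L\to\infty$. No sequence of allocations with a bounded number of distinct variances has $\mathrm{OBJ}/\mathrm{OPT}\to1$.*

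**Theorem 1.4.** *For every $\beta<1$, we have $e^{-H_{\nu^*}(t)}=2V^*t\,(1+O(t^\beta))$ as $t\downarrow0$.*

### 1.4 Motivating application

In the auction interpretation of [PSTW25], $X_i$ is the score of an advertiser, and the maximum score is the first-price revenue. Suppose each auction draws a small random fraction of a large pool of identical advertisers. In this model, a revenue-maximizing platform sorts the advertisers into discrete classes of prediction variance, even though it is free to treat each one differently. Theorem 1.3 bounds the cost of keeping only a few classes.

### 1.5 Related work

The closest result is the order-of-magnitude statement in Theorem 1.6 of [PSTW25]. We know of no earlier description of the limit shape. Optimization over Poisson intensities was developed by Molchanov and Zuyev [MZ00]. Distribution-free bounds on expected maxima under a variance constraint go back to Gumbel [G54] and Hartley and David [HD54].

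Deducing discreteness from an analytic optimality condition is Smith's argument [S71] for the amplitude-constrained Gaussian channel. Counting the atoms is much harder. For that channel, Abbott and Machta [AM19] predicted the growth rate of the support, and sharp asymptotics appeared recently [FZGW26, HF26]. Like us, Fan, Zou, Gao and Wang [FZGW26] use the vanishing of both the slack and its derivative at each atom, together with a localized Fourier identity. Their results concern mutual information for a location family. Ours concern a different functional on a scale family, whose optimizer has infinitely many atoms.

Root-exponential clustering is familiar from rational approximation of $|x|$, starting with Newman [N64]; see [TNW21]. The Cayley transform in Subsection 2.4 comes from that subject. Our cancellation of poles against zeros in Subsection 2.3 is in the spirit of the loop equations for discrete particle systems [BGG17]. The proofs below use only standard analysis and probability.

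## 2 Overview of technical results and proofs

Throughout, $C$ and $c$ denote positive constants whose values may change.

### 2.1 From allocations to tiers

The finite problem is not concave in the variances. Its limit, however, is concave in the profile.

**Lemma 2.1.** *For both families, $\sup_\sigma|\mathrm{OBJ}(\sigma)/(m\sqrt p)-V(\nu_\sigma)|\to0$.*

Appendix A proves this lemma and Theorem 1.1.

Dilating a measure by a factor $k$ multiplies $V$ by $k$ and the cost by $k^2$. Hence $c(\nu^*)=1$, and every $\nu$ of finite cost satisfies
$$J(\nu):=V(\nu)-\tfrac14c(\nu)\le V^*\sqrt{c(\nu)}-\tfrac14c(\nu)\le (V^*)^2 .$$
Equality holds for the dilation of $\nu^*$ by $2V^*$. **From now on $\nu$ denotes this dilation**, and $H=H_\nu$, $G=e^{-H}$. The dilation does not affect the asymptotics in Theorem 1.2.

Since $\int_0^\infty t\,\bar\Phi(t/s)\,dt=s^2/4$, we have $J(\nu)=\int_0^\infty(1-e^{-H}-tH)\,dt$. The marginal loss from adding mass at $s$ is
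$$D(s)=\int_0^\infty(t-G(t))\,\bar\Phi(t/s)\,dt .$$

**Lemma 2.2.** *We have $\nu=\sum_{j\ge1}\lambda_j\delta_{s_j}$ with $\lambda_j>0$ and $s_j\downarrow0$. Moreover $D\ge0$ and $D(s_j)=D'(s_j)=0$. For all $s,t>0$ and all $j$,*
$$\nu([s,2s])\le C,\qquad s_j/s_{j+1}\le C,\qquad c\min(t,1)\le G(t)\le Ct. \tag{1}$$

### 2.2 The optimum at small scales

The integrand of $J$ is maximized pointwise by $G(t)=\min(t,1)$. No profile achieves this, so $V^*<1/2$. The spacing of the tiers is governed by how fast $G(t)/t$ approaches $1$ as $t\downarrow 0$.

We regard a function of $t>0$ also as a function of $x=\log t$, and keep the same name for it. Arguments $s,t$ are on the original scale, and arguments $x,y,\xi=x+i\theta$ are logarithmic. A dot or $\partial$ denotes $d/dx$. Put $x_j=\log s_j$ and $\kappa(z)=z\phi(z)$, and define
$$g=\frac Gt,\quad f=1-g,\quad q=-\dot H=\sum_j\lambda_j\kappa(t/s_j),\quad r=1-q,\quad w(t)=\frac1{t^2}\int_0^t\tau f(\tau)\,d\tau .$$
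Then
$$\dot f=-\dot g=gr,\qquad \dot w+2w=f,\qquad r<1. \tag{2}$$

Say that a function has *width $\vartheta$* if it is holomorphic for $|\theta|<\vartheta$ and bounded on every smaller strip. By (1), $q$ has width $\pi/4$. Since $g$ is bounded on the real line and $\dot g=-rg$, the functions $g,f,r,w$ also have width $\pi/4$.

Let $\mathcal Pu(s)=2\int_0^\infty u(sz)\phi(z)\,dz$. This operator commutes with $\partial$. The ray of integration can be rotated by any angle smaller than $\pi/4$, so $\mathcal P$ takes width $\pi/4$ to width $\pi/2$. Define
$$a(s)=\frac{2D(s)}{s^2},\qquad A=\mathcal Pw,\qquad T=\mathcal Pq,\qquad U=1-T .$$
Integration by parts gives
$$a(s)=2\int_0^\infty f(sz)\,z\bar\Phi(z)\,dz=2\int_0^\infty w(sz)\,z^2\phi(z)\,dz=(\dot A+A)(s). \tag{3}$$
Thus $a,A,T,U$ have width $\pi/2$. Using (2), (3) and $r=\dot f+fr$, we obtain
$$A(\xi)=\int_0^\infty e^{-y}a(\xi-y)\,dy,\qquad \mathcal Pf=a+A,\qquad U=\dot a+a-A+\mathcal P(fr). \tag{4}$$

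The next two lemmas, proved in Appendix B, say that $f$ tends to zero, but not too fast.

**Lemma 2.3.** *As $x\to-\infty$, the functions $f,r,a,A$ tend to $0$.*

**Lemma 2.4.** *There is no $\beta>2$ with $f(x)=O(e^{\beta x})$.*

### 2.3 An auxiliary holomorphic function

A Gaussian integral gives
$$T(\xi)=\sum_j\frac{\lambda_j}{2\pi\cosh(\xi-x_j)} .$$
Consequently $T(\xi-i\pi/2)=iK(\xi)$, where
$$K(\xi)=\sum_j\frac{\lambda_j}{2\pi\sinh(\xi-x_j)} .$$
At each $x_j$, the function $K$ has a simple pole and $a$ has a zero of order at least two. Therefore
$$F=a\,(1+K^2)$$
is holomorphic for $|\theta|<\pi/2$. On the real line, $F\ge a\ge0$.

The function $F$ has a special form on the line $\Lambda=\mathbb R+i\pi/4$, because translation by $-i\pi/2$ agrees with complex conjugation there.

**Lemma 2.5.** *The function $F$ is bounded for $|\theta|\le\pi/4$. On $\Lambda$, put $\Gamma=2a\,\overline{\mathcal P(fr)}-a\overline U^2$. Then*
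$$\operatorname{Re}(F-\Gamma)=(\partial+2)\big(|a|^2-|A|^2\big),\qquad \operatorname{Im}(F-\Gamma)=2\operatorname{Im}\big(a\,\overline{\dot a}+A\,\overline{\dot A}\big). \tag{5}$$

*Proof.* By (1), $|K|\le C/|\theta|$ for $0<|\theta|\le3\pi/8$, so $|F|^{1/4}\le C|\theta|^{-1/2}$ there. The sub-mean inequality for $|F|^{1/4}$ on discs of radius $\pi/16$ gives boundedness.

On $\Lambda$ we have $iK=\overline T=1-\overline U$, so $F=a(2\overline U-\overline U^2)$. By (4), $F-\Gamma=2a\,\overline{(\dot a+a-A)}$. Substitute $a\overline A=\dot A\overline A+|A|^2$ and take real and imaginary parts. ∎

The real part in (5) determines $F$. We will show that, after averaging, it is negligible compared with $F$. Hence $F$ behaves like $e^{2\xi}$, which is positive on $\mathbb R$ and purely imaginary on $\Lambda$.

Call a positive function $\psi$ on $\mathbb R$ a *gauge* if $\log\psi$ is nondecreasing and $5$-Lipschitz. The following lemma, proved in Appendix C, transfers a bound on $F$ to the other functions.

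**Lemma 2.6.** *For each $\gamma\in(0,1/2)$ there is $C_\gamma$ such that every gauge $\psi\ge F$ satisfies*
$$|f(x)|+|r(x)|\le C_\gamma\psi(x)^\gamma ,$$
*and, for $|\theta|\le\pi/4$,*
$$(|a|+|A|+|U|)(x+i\theta)\le C_\gamma\psi(x)^\gamma,\qquad |\mathcal P(fr)(x+i\theta)|\le C_\gamma\psi(x)^{2\gamma}.$$

Put $\mathcal E(x)=(|a|^2+|A|^2+|\Gamma|)(x+i\pi/4)$, which is a bounded function. Here is the key estimate.

**Lemma 2.7.** *For each $\eta>0$ there is $X_\eta$ such that every gauge $\psi\ge F$ satisfies*
$$\int_{x_0}^{x_0+1}\mathcal E(x)\,dx\le\eta\,\psi(x_0)\qquad\text{for all }x_0\le-X_\eta .$$

*Proof.* In this proof, $o(1)$ refers to $x_0\to-\infty$. All bounds are uniform in $\psi$.

By Lemma 2.3 and Vitali's theorem, $a\to0$ at the left end of $\Lambda$, and hence so does $\Gamma$. Lemma 2.6 with $\gamma=4/9$ gives $|\Gamma|\le C\psi^{4/3}$. Thus
$$|\Gamma|\le C|\Gamma|^{1/4}\psi, \tag{6}$$
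which handles the last term of $\mathcal E$.

Let $\chi(\xi)=\exp(-(\xi-x_0-i\pi/4)^2)$. This function is real on $\Lambda$, and $|\chi(x)|\le Ce^{-(x-x_0)^2}$ on $\mathbb R$. By Cauchy's theorem,
$$\Big|\int_\Lambda\chi^2F\Big|=\Big|\int_{\mathbb R}\chi^2F\Big|\le C\psi(x_0). \tag{7}$$

For $u\in\{a,A\}$, write $v(\xi)=\chi(\xi)u(\xi)=(2\pi)^{-1/2}\int\hat v(\omega)e^{-i\omega\xi}\,d\omega$. Plancherel's theorem gives
$$\int_\Lambda|v|^2=\int e^{\pi\omega/2}|\hat v|^2\,d\omega,\qquad \int_\Lambda\operatorname{Im}\big(v\overline{\dot v}\big)=\int\omega\, e^{\pi\omega/2}|\hat v|^2\,d\omega .$$
On $\Lambda$ we have $\operatorname{Im}(v\overline{\dot v})=\chi^2\operatorname{Im}(u\overline{\dot u})$. For every $M>0$ and every real $\omega$, we have $(M-\omega)e^{\pi\omega/2}\le e^{\pi M/2}$. Summing over $u$ and using (5), we obtain
$$M\int_\Lambda\chi^2(|a|^2+|A|^2)\le\frac12\int_\Lambda\chi^2\operatorname{Im}(F-\Gamma)+e^{\pi M/2}\int_{\mathbb R}|\chi|^2(a^2+A^2).$$

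The first term on the right is at most $C\psi(x_0)$, by (6) and (7). On $\mathbb R$ we have $0\le a\le\psi$, and $0\le A\le\psi$ by (4). So the last integral is at most
$$\psi(x_0)\int_{\mathbb R}|\chi|^2e^{5|x-x_0|}(a+A)\,dx=o(1)\,\psi(x_0),$$
by Lemma 2.3. Divide by $M$, choose $M$ large, and then let $x_0\to-\infty$. ∎

Appendix C combines this estimate with the Poisson formula for the strip. The result is that $F$ either behaves like $e^{2\xi}$ or decays much faster. Lemma 2.4 rules out the second possibility.

**Lemma 2.8.** *As $x\to-\infty$, we have $F(x+\zeta)/F(x)\to e^{2\zeta}$, uniformly for $|\operatorname{Re}\zeta|\le1$ and $|\operatorname{Im}\zeta|\le\pi/8$. In particular, uniformly for $|\theta|\le\pi/8$, the value $F(x+i\theta)$ is eventually nonzero and*
$$\log|F(x+i\theta)|=2x+o(|x|). \tag{8}$$

### 2.4 Counting the tiers

*Proof of Theorem 1.2.* Define the meromorphic function
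$$b=\frac{1-iK}{1+iK},\qquad\text{so that}\qquad F=\frac{4ab}{(1+b)^2}. \tag{9}$$
Since $\operatorname{Re}T>0$ for $|\theta|<\pi/2$, we have $|b|<1$ for $0<\theta<\pi$. On the real line, $|b|=1$, and $b=-1$ exactly at the points $x_j$. We count these points by following the argument of $b$.

By (8), for each $\beta\in(0,2)$ some multiple of $e^{\beta x}$ is a gauge above $F$. Lemma 2.6, (4) and the interpolation Lemma B.1 then show that $a$ and $U$ are $O(e^{\beta x})$ on $\mathbb R$, for every $\beta\in(0,2)$. Also $|b(x+i\pi/2)|\le|U(x)|$. Apply Lemma B.1 to $a$, and inequality (11) of Appendix B to $b$ on the strip $0\le\theta\le\pi/2$. For fixed $\theta\in(0,\pi/8)$, this gives
$$\log|a(x+i\theta)|\le\Big(2-\frac{4\theta}\pi\Big)x+o(|x|),\qquad \log|b(x+i\theta)|\le\frac{4\theta}\pi x+o(|x|).$$
In particular $b(x+i\theta)\to0$. By (8) and (9), the left sides add up to $2x+o(|x|)$. Both inequalities are therefore equalities.

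For very negative $x$, consider $v_x(\zeta)=x^{-1}\log|b(x+\zeta)|$ on the rectangle $|\operatorname{Re}\zeta|<1$, $|\operatorname{Im}\zeta|<\pi/8$. In the upper half of the rectangle, (9) gives $1\ge|b|\ge\min(1/2,c|F|)$. By (8) and reflection in the real line, the functions $v_x$ are harmonic and uniformly bounded. We have just shown that they converge pointwise to $(4/\pi)\operatorname{Im}\zeta$. Their gradients at $0$ therefore converge too, and the Cauchy–Riemann equations give
$$\frac d{dx}\arg b(x)\sim\frac4\pi|x|. \tag{10}$$

For large $j$, the argument of $b$ increases by exactly $2\pi$ from $x_{j+1}$ to $x_j$. Integrating (10) gives $x_{j+1}^2-x_j^2\to\pi^2$. Hence $|x_j|\sim\pi\sqrt j$ and $x_j-x_{j+1}\sim\pi/(2\sqrt j)$.

Finally, $\frac d{dx}\arg b=-2\dot K/(1+K^2)$, and this expression equals $4\pi/\lambda_j$ at the pole $x_j$. By (10), $\lambda_j\sim\pi^2/|x_j|\sim\pi/\sqrt j$. ∎

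## A More Details on the Limit Problem

### A.1 Convergence to the limit shape

*Proof of Lemma 2.1.* For $I\subseteq[n]$, let $\operatorname{cov}(I)$ be the fraction of the sets $S_l$ that meet $I$. Fix $M,\epsilon>0$. With probability tending to one, the following hold:

1. Each variable lies in at most $2mp$ sets.
2. $\frac1m\sum_{l:S_l\ne\emptyset}|S_l|^{-1}\le\epsilon$.
3. $|\operatorname{cov}(I)-1+(1-p)^{|I|}|\le\epsilon$ whenever $|I|\le M/p$.

For random instances, the first property follows from Chernoff's bound and a union bound. The second follows from Markov's inequality, since the mean is at most $2/(np)$. By Hoeffding's inequality, the third fails with probability at most $2(n+1)^{M/p}e^{-2m\epsilon^2}\to0$. For complete instances, the first two are immediate. The third follows from $1-\operatorname{cov}(I)=\prod_{i=0}^{|I|-1}(1-\frac k{n-i})$ and $M/p=o(n)$.

Now take any allocation, and put $\tau_i=\sigma_i/\sqrt p$ and $Y_i=X_i/\sqrt p$. Property 1 gives $\frac1m\sum_l\sum_{i\in S_l}\tau_i^2\le2$. For nonempty $S_l$, the expected negative part of $\max_{i\in S_l}Y_i$ is at most
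$$\min_{i\in S_l}\tau_i\le\Big(|S_l|^{-1}\sum_{i\in S_l}\tau_i^2\Big)^{1/2}.$$
By Cauchy–Schwarz, the average of these terms is at most $\sqrt{2\epsilon}$.

The average expected positive part is $\int_0^\infty\mathbb E\operatorname{cov}(I_t)\,dt$, where $I_t=\{i:Y_i>t\}$. Put $\alpha_i=\Pr[Y_i>t]\le\tau_i^2/(2t^2)$. Then $p\sum_i\alpha_i=H_{\nu_\sigma}(t)\le t^{-2}$ and $\mathbb E\operatorname{cov}(I_t)\le t^{-2}$. Furthermore,
$$\Pr[|I_t|>M/p]\le\frac1{Mt^2},$$
$$\Big|\mathbb E(1-p)^{|I_t|}-e^{-H_{\nu_\sigma}(t)}\Big|=\Big|\prod_i(1-p\alpha_i)-\prod_ie^{-p\alpha_i}\Big|\le\sum_i(p\alpha_i)^2\le\frac p{t^2}.$$
Property 3 now gives
$$\big|\mathbb E\operatorname{cov}(I_t)-1+e^{-H_{\nu_\sigma}(t)}\big|\le\min\{1,\ t^{-2},\ \epsilon+(M^{-1}+p)t^{-2}\}.$$
The right side does not depend on $\sigma$, and its integral tends to $0$ as $p,\epsilon,M^{-1}\to0$. ∎

*Proof of Theorem 1.1.* Multiplication by $s^2$ identifies the measures of cost at most one with the sub-probability measures on $(0,\infty)$. These form a compact metrizable space in the vague topology. The function $s^{-2}\bar\Phi(t/s)$ vanishes at $0$ and $\infty$, so $H_\mu(t)$ is continuous in $\mu$. Since $1-e^{-H_\mu(t)}\le\min(1,t^{-2})$, the functional $V$ is continuous and has a maximizer.

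By strict concavity of $1-e^{-H}$, any two maximizers have the same $H_\mu$. Since $-H_\mu'(t)=\int s^{-1}\phi(t/s)\,d\mu(s)$ is a Laplace transform in $t^2/2$, they coincide.

Lemma 2.1 gives $\mathrm{OPT}/(m\sqrt p)\le V^*+o(1)$. Lemma 2.2, whose proof uses only the optimality of $\nu^*$, shows that $\nu^*$ is a sum of atoms. Let $\nu_L^*$ consist of the first $L$ atoms. The allocation in Theorem 1.3 is eventually feasible because $np\to\infty$, and its profile tends to $\nu_L^*$. Since $V(\nu_L^*)\uparrow V^*$, the matching lower bound follows.

Finally, by compactness, continuity and uniqueness, $V(\nu_\sigma)\to V^*$ if and only if $\nu_\sigma\to\nu^*$. Apply Lemma 2.1 once more. ∎

### A.2 Optimality conditions

*Proof of Lemma 2.2.* Differentiating $J(\nu+\epsilon\delta_s)$ at $0+$ gives $D(s)\ge0$. Differentiating $J((1+\epsilon)\nu)$ at $0$ gives $\int D\,d\nu=0$. Thus $D$ and $D'$ vanish on the support of $\nu$. The function $D$ is real analytic on $(0,\infty)$, and $D(s)\ge s^2/4-s\phi(0)>0$ for large $s$. So the support is bounded and can accumulate only at $0$.

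Since $G$ is increasing and $D(t)\ge0$,
$$tG(t)\int_1^\infty\bar\Phi(z)\,dz\le\int_0^\infty G(\tau)\bar\Phi(\tau/t)\,d\tau\le t^2/4 .$$
Hence $G(t)\le Ct$. In particular $H(0+)=\infty$, so there are infinitely many atoms.

At an atom $s$, we have $\int_0^\infty G(sz)\bar\Phi(z)\,dz=s/4$. For a large constant $M$, the range $z>M$ contributes at most $s/8$, and so $G(Ms)\ge cs$. Therefore
$$c\,\nu([s/2,2s])\le H(Ms)-H(2Ms)=\log\frac{G(2Ms)}{G(Ms)}\le C .$$
This proves the first bound in (1). It follows that $tG'(t)/G(t)=q(t)\le C$, and hence $G(s_j)\ge cs_j$.

For $s_{j+1}\le t\le s_j$, summing over dyadic intervals gives
$$H(t)-H(s_j)\le\sum_{i\le j}\lambda_i\frac{s_j}{s_i}+\sum_{i>j}\lambda_i\bar\Phi(s_{j+1}/s_i)\le C .$$
Thus $G(t)\ge cs_j\ge ct$ on this interval. Together with monotonicity for $t\ge s_1$, this gives the lower bound on $G$. Taking $t=s_{j+1}$ gives $s_j\le Cs_{j+1}$. ∎

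## B More Details on Small Scales

### B.1 Two inequalities

We use the two-constants theorem in the following form. Let $u$ be bounded and holomorphic on $0\le\theta\le\theta_1$. Suppose that $\log|u(x)|\le h_0(x)$ and $\log|u(x+i\theta_1)|\le h_1(x)$, where $h_0,h_1$ are Lipschitz. Then
$$\log|u(x+i\theta)|\le\Big(1-\frac\theta{\theta_1}\Big)h_0(x)+\frac\theta{\theta_1}h_1(x)+C, \tag{11}$$
where $C$ depends only on $\theta_1$ and the Lipschitz constants. Indeed, $\log|u|$ is at most its Poisson integral, and harmonic measure has uniformly bounded first absolute moment about $x$.

**Lemma B.1.** *Let $u$ have width $\vartheta$, and suppose $|u|\le C_0\psi^\beta$ on $\mathbb R$ for a gauge $\psi$. Let $0\le\theta_0<\vartheta$ and $0<\beta'<\beta(1-\theta_0/\vartheta)$. Then $u$ and each fixed derivative of $u$ are $O(\psi(x)^{\beta'})$ for $|\theta|\le\theta_0$, with constants independent of $\psi$.*

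*Proof.* Where $\psi(x)\ge1$, use boundedness. Elsewhere, apply (11) on both sides of the real line, with $\theta_1$ close to $\vartheta$ and $h_1$ constant. This gives the bound on a strip slightly wider than $|\theta|\le\theta_0$. Cauchy's estimates give it for the derivatives. ∎

The second inequality is of Hardy type. Suppose that $u$ is real, $\dot u+ku=gr$, and $\alpha:=k+\ell/2-r/2>0$, where $k,\ell$ are constants. By (2),
$$\partial\Big(\frac{e^{-\ell x}u^2}{2g}\Big)=e^{-\ell x}\Big(ru-\frac{\alpha u^2}g\Big).$$
Since $\alpha u^2/g\ge2ru-gr^2/\alpha$, it follows that
$$e^{-\ell x}ru\le e^{-\ell x}\frac{gr^2}{k+\ell/2-r/2}-\partial\Big(\frac{e^{-\ell x}u^2}{2g}\Big). \tag{12}$$

### B.2 Convergence at small scales

*Proof of Lemma 2.3.* For $X>0$, let $q_X(t)=\sum_{x_j\ge-X}\lambda_j\kappa(t/s_j)$. Since $\dot a=\mathcal P(\ddot w+\dot w)=\mathcal P(gr-\dot w)$,
$$0=\sum_{x_j\ge-X}\lambda_j\dot a(x_j)=2\int_{\mathbb R}(gr-\dot w)\,q_X\,dx .$$
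By (1) and the decay of $\kappa$ at $0$ and $\infty$, we have $\int_{\mathbb R}|q_X-q\mathbf 1_{[-X,0]}|\,dx\le C$. The function $gr-\dot w$ is bounded, and it is the derivative of the bounded function $f-w$. Substituting $q=1-r$ therefore gives
$$\int_{-X}^0gr^2\,dx=\int_{-X}^0r\dot w\,dx+O(1).$$
Apply (12) with $u=\dot w$, $k=2$ and $\ell=0$. Since $r<1$, the right side is at most $\frac23\int_{-X}^0gr^2\,dx+O(1)$. Hence $\int_{-\infty}^0r^2\,dx<\infty$. As $\dot r$ is bounded, $r\to0$, and so $\dot f\to0$.

The first integral in (3) now gives $a(x)=f(x)/2+o(1)$. Since $a(x_j)=0$, we have $f(x_j)\to0$. The gaps $x_j-x_{j+1}$ are bounded and $\dot f\to0$, so $f\to0$. Thus $a\to0$, and $A\to0$ by (4). ∎

### B.3 The convergence is not too fast

We first need an explicit bound on $q$.

**Lemma B.2.** *We have $q\le3$, and hence $-2\le r<1$.*

*Proof.* The function $q(t)$ tends to $1$ at $0$ and to $0$ at $\infty$. Suppose its maximum is $Q=q(t_0)>3$. Let $Y$ take the value $Y_j=t_0^2/s_j^2$ with probability $\lambda_j\kappa(t_0/s_j)/Q$. Then
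$$q(t_0z)=Qz\,\mathbb E\,e^{Y(1-z^2)/2}.$$
Maximality at $z=1$ gives the first two statements below, and Jensen's inequality then gives the third:
$$\mathbb EY=1,\qquad \mathbb Ee^{\alpha Y}\le(1-2\alpha)^{-1/2}\ \ (\alpha<\tfrac12),\qquad q(t_0z)\ge Q\sqrt e\,ze^{-z^2/2}. \tag{13}$$

Fix an atom $s=s_j$. The conditions $D(s)=D'(s)=0$ and $D''(s)\ge0$ give
$$\int_0^\infty G(sz)\bar\Phi(z)\,dz=\frac s4,\quad \int_0^\infty G(sz)z\phi(z)\,dz=\frac s2,\quad \int_0^\infty G(sz)z^3\phi(z)\,dz\le\frac{3s}2 .$$
Thus $d\mu=2s^{-1}G(sz)z\phi(z)\,dz$ is a probability measure with $\int z^2\,d\mu\le3$. Let $\rho=\bar\Phi/\phi$. Since $G(sz)q(sz)=z\frac d{dz}G(sz)$, integration by parts gives
$$\int\frac{q(sz)}z\rho(z)\,d\mu=\frac2s\int_0^\infty G(sz)\big(z\phi(z)-\bar\Phi(z)\big)\,dz=\frac12 .$$
The formula $\rho(z)=\int_0^\infty e^{-zu-u^2/2}\,du$ shows that $v\mapsto e^{-v/(2Y_j)}\rho(\sqrt v)$ is convex and decreasing. By (13) and Jensen's inequality,
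$$Y_j^{-1/2}e^{-3/(2Y_j)}\le\frac1{6\sqrt e\,\rho(\sqrt3)}<0.2165,$$
where we used $\rho(\sqrt3)=0.4676\ldots>0.467$.

The function $v^{-1/2}e^{-3/(2v)}$ is unimodal. It exceeds $0.218$ at $v=0.98$ and exceeds $0.2168$ at $v=18$. Hence $Y$ takes no value in $[0.98,18]$. By Markov's inequality,
$$\mathbb E(Y-1)_+=\mathbb E(1-Y)_+\ge0.02\cdot\tfrac{17}{18}>0.018 .$$
On the other hand, $(v-1)e^{-0.47v}$ decreases for $v\ge18$. So (13) gives
$$\mathbb E(Y-1)_+\le17e^{-8.46}\,\mathbb Ee^{0.47Y}\le17e^{-8.46}/\sqrt{0.06}<0.015 ,$$
a contradiction. ∎

*Proof of Lemma 2.4.* Suppose otherwise. By (1), (2) and Lemma B.1, there is $\beta\in(2,3)$ such that $f,r,w$ and each of their derivatives are $O(\min(1,e^{\beta x}))$. Let $\mathcal L=-t^{-1}\,d/dt$, and put
$$B(t)=\mathcal L^3(r/t)=t^{-7}(5-\partial)(3-\partial)(1-\partial)r,\qquad I=\int_0^\infty t^2w(t)B(t)\,dt .$$
The integral converges absolutely because $\beta>2$. We show that $I>0$ and that $I\le0$.

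*The optimality conditions give $I>0$.* We have
$$\frac{r(t)}t=\int_0^\infty\frac{\phi(t/s)}s\Big(\frac{2\,ds}s-d\nu(s)\Big),\qquad D(s)=\int_0^\infty t^2w(t)\frac{\phi(t/s)}s\,dt .$$
Since $\mathcal L\phi(t/s)=s^{-2}\phi(t/s)$ and $D$ vanishes on the support of $\nu$, Fubini's theorem gives, for $\epsilon>0$,
$$\int_0^\infty t^2w(t)\,B\big(\sqrt{t^2+\epsilon}\big)\,dt=2\int_0^\infty D(s)\,s^{-7}e^{-\epsilon/(2s^2)}\,ds .$$
The right side is positive and increases as $\epsilon\downarrow0$. The left side tends to $I$ by dominated convergence, because $|B|$ is bounded by the decreasing function $Ct^{-7}\min(1,t^\beta)$.

*The Hardy inequality gives $I\le0$.* We integrate by parts in $x$, and all boundary terms vanish. Using
$$(\partial+1)(\partial-1)(\partial-3)=(\partial^2-5\partial+9)(\partial+2)-15,$$
we get
$$I=\int_{\mathbb R}e^{-4x}\,r\,(\partial+1)(\partial-1)(\partial-3)w\,dx=\int_{\mathbb R}e^{-4x}\,r\,(\ddot f-5\dot f+9f-15w)\,dx .$$
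By (2), $\ddot f=g\dot r-gr^2$ and $9f-15w=\frac32f+\frac{15}2\dot w$. Another integration by parts gives $\int e^{-4x}gr\dot r=\int e^{-4x}(2+r/2)gr^2$. Hence
$$I=\int_{\mathbb R}e^{-4x}\Big[\tfrac32\,rf+\tfrac{15}2\,r\dot w-\big(3+\tfrac r2\big)gr^2\Big]dx .$$
Apply (12) with $\ell=4$, first with $(u,k)=(f,0)$ and then with $(u,k)=(\dot w,2)$. The boundary terms vanish, since $\beta>2$ and $1/g\le C(1+e^x)$. We obtain
$$I\le\int_{\mathbb R}e^{-4x}gr^2\Big[\frac3{4-r}+\frac{15}{8-r}-3-\frac r2\Big]dx .$$
The bracket is convex in $r$ on $[-2,1]$. It equals $0$ at $r=-2$ and $-5/14$ at $r=1$. By Lemma B.2, $I\le0$. ∎

## C More Details on the Auxiliary Function

### C.1 Transferring bounds

*Proof of Lemma 2.6.* All constants in this proof are independent of $\psi$. Fix $\gamma<\gamma'<1/2$. The function $a$ has width $\pi/2$, and $0\le a\le\psi$ on $\mathbb R$. By Lemma B.1, there is $\delta>0$ such that $a$ and $\dot a$ are $O(\psi^{\gamma'})$ for $|\theta|\le\pi/4+\delta$. By (4) and monotonicity of $\psi$, so are $A$ and $\mathcal Pf$.

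As a function of $t^2/2$, the function $f(t)/t$ has Laplace transform $\sqrt{\pi/2}\,z^{-1/2}(\mathcal Pf)(z^{-1/2})$, where $\mathcal Pf$ is read on the original scale. This transform is holomorphic and $O(|z|^{-1/2})$ for $|\arg z|\le\pi/2+2\delta$. Deforming and rescaling the Laplace inversion contour gives
$$f(t)=\frac{\sqrt{\pi/2}}{2\pi i}\int_{\mathcal C}e^{z/2}z^{-1/2}\,(\mathcal Pf)(tz^{-1/2})\,dz .$$
Here $\mathcal C$ consists of the rays $\arg z=\pm(\pi/2+2\delta)$, $|z|\ge1$, joined by the unit arc through $1$. On this contour $|tz^{-1/2}|\le t$. Therefore $|f|\le C\psi^{\gamma'}$ on $\mathbb R$.

Lemma B.1 gives $\dot f=O(\psi^{\gamma''})$ for any $\gamma''\in(\gamma,\gamma')$. The same bound holds for $r=\dot f/g$ when $x\le0$, by (1). It also holds when $x\ge0$, since $r$ is bounded and $\psi(x)\ge\sup_{y\le0}F(y)>0$.

By Lemma B.1 again, $f$ and $r$ are $O(\psi^\gamma)$ on some strip $|\theta|\le\delta'$. For $|\theta|\le\pi/4$, rotate the ray defining $\mathcal P(fr)$ by an angle of at most $\pi/4-\delta'$, so that $fr$ is evaluated within that strip. This gives
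$$|\mathcal P(fr)(x+i\theta)|\le C\int_0^\infty\psi(x+\log z)^{2\gamma}e^{-cz^2}\,dz\le C\psi(x)^{2\gamma}.$$
The bound on $U$ follows from (4) where $\psi\le1$, and from boundedness elsewhere. ∎

### C.2 The exact rate of decay

*Proof of Lemma 2.8.* Let $\Pi(\xi)=2/(\pi\cosh2\xi)$. Since $F$ is bounded for $|\theta|\le\pi/4$ and real on $\mathbb R$, the Poisson formula for the strip gives
$$F(\xi)=\int_{\mathbb R}\Pi(\xi-y)\operatorname{Re}F(y+i\pi/4)\,dy .$$
This holds first for real $\xi$, and then for $|\theta|<\pi/4$ by analytic continuation. Insert (5) and integrate by parts to move $\partial$ onto $\Pi$. Since
$$\dot\Pi-2\Pi=-\frac{4e^{2\xi}}{\pi\cosh^22\xi},$$
we obtain, for $|\theta|\le\pi/8$,
$$F(x)\le C\int e^{-2|x-y|}\,\mathcal E(y)\,dy, \tag{14}$$
$$|(\dot F-2F)(x+i\theta)|\le C\int\min\big(e^{6(x-y)},e^{-2(x-y)}\big)\,\mathcal E(y)\,dy .$$
Split the last integral at a sufficiently negative point. On the left, apply Lemma 2.7 to unit intervals and use $\psi(y)\le\psi(x)e^{5(y-x)_+}$. On the right, use boundedness of $\mathcal E$. For every $\eta>0$ and every gauge $\psi\ge F$, this gives
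$$|(\dot F-2F)(x+i\theta)|\le\eta\,\psi(x)+C_\eta\min(1,e^{6x})\qquad(x\in\mathbb R,\ |\theta|\le\pi/8), \tag{15}$$
with $C_\eta$ independent of $\psi$.

In Steps 1–3, we choose a gauge $\psi_0$ for which $N=\sup_{\mathbb R}F/\psi_0$ is finite, and apply these estimates to $\psi=N\psi_0$.

*Step 1: $F=O(e^x)$.* Take $\psi_0=\epsilon+e^x$. Then $\psi_0(y)\le\psi_0(x)e^{(y-x)_+}$. Splitting (14) in the same way gives
$$F\le\tfrac12N\psi_0+C\min(1,e^{2x})\le(\tfrac12N+C)\psi_0 .$$
Hence $N\le2C$ for all $\epsilon>0$. Let $\epsilon\downarrow0$.

*Step 2: comparison of nearby scales.* Fix $x_0$ and take
$$\psi_0(x)=\big(F(x_0)+e^{3x_0}\big)\max\big(e^{x-x_0},e^{3(x-x_0)}\big).$$
By Step 1, $N$ is finite. Since $\min(1,e^{6x})\le e^{3x}\le\psi_0(x)$, inequality (15) gives $|\dot F-2F|\le(\frac12N+C)\psi_0$. On either side of $x_0$,
$$\Big|\int_{x_0}^xe^{2(x-y)}\psi_0(y)\,dy\Big|\le\psi_0(x).$$
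Integrating from $x_0$ therefore gives $F\le(1+\frac12N+C)\psi_0$. Hence, with $N_0$ independent of $x_0$,
$$F(x)\le N_0\big(F(x_0)+e^{3x_0}\big)\max\big(e^{x-x_0},e^{3(x-x_0)}\big). \tag{16}$$

*Step 3: $e^{-3x}F(x)\to\infty$ as $x\to-\infty$.* Otherwise, applying (16) along a suitable sequence $x_0\to-\infty$ gives $F=O(e^{3x})$. Take $\psi_0=\epsilon e^{3x}+e^{5x}$, for which $N$ is now finite. Again $|\dot F-2F|\le(\frac12N+C)\psi_0$. Integration from $-\infty$ gives
$$F(x)\le(\tfrac12N+C)\int_{-\infty}^xe^{2(x-y)}\psi_0(y)\,dy\le(\tfrac12N+C)\psi_0(x).$$
Thus $N\le2C$, and letting $\epsilon\downarrow0$ gives $F=O(e^{5x})$. Lemma 2.6 with $\gamma=4/9$ then gives $f=O(e^{20x/9})$, contradicting Lemma 2.4.

*Step 4: conclusion.* Apply (15) with the gauge on the right of (16). By Step 3, and because $\eta$ is arbitrary,
$$(\dot F-2F)(x_0+\zeta)=o(F(x_0))\qquad(x_0\to-\infty),$$
uniformly for $|\operatorname{Re}\zeta|\le1$ and $|\operatorname{Im}\zeta|\le\pi/8$. Integrating along the segment from $0$ to $\zeta$ gives $F(x_0+\zeta)/F(x_0)\to e^{2\zeta}$. Summing logarithms over unit steps gives (8). ∎

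### C.3 Consequences for the optimal allocation

*Proof of Theorem 1.3.* Let $\nu_L$ consist of the first $L$ atoms of $\nu$. By Lemma 2.1 and scaling, the limit of $\mathrm{OBJ}/\mathrm{OPT}$ is $V(\nu_L)/V(\nu)$.

Put $s=s_{L+1}$ and $R=H-H_{\nu_L}$. By (1), $R(t)\le C$ for $t\ge s$, and $4\int_0^\infty tR(t)\,dt=c(\nu-\nu_L)\le Cs^2$. The increasing function $e^{-H_{\nu_L}}=Ge^R$ is therefore at most $C\max(t,s)$. Hence
$$V(\nu)-V(\nu_L)=\int_0^\infty e^{-H_{\nu_L}}(1-e^{-R})\,dt\le Cs^2+C\int_s^\infty tR(t)\,dt\le Cs_{L+1}^2 .$$
Theorem 1.2 gives the stated bound.

A vague limit of measures with at most $L$ atoms has at most $L$ atoms. The last assertion therefore follows from Theorems 1.1 and 1.2. ∎

*Proof of Theorem 1.4.* By (8) and Lemma 2.6, $f(t)=O(t^\beta)$ as $t\downarrow0$, for every $\beta<1$. Since $G(t)=t(1-f(t))$ and $e^{-H_{\nu^*}(t)}=G(2V^*t)$, the claim follows. ∎
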